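# Variance of striped matrix scrambling by a coupling argument

Claude

*Autonomous unpublished manuscript*

Owen showed that affine striped matrix scrambling of the first $n=b^m$ radical inverse points, for a prime base $b$ and $m\ge1$, has variance at most $B^2b^4/(16n^4)$ for one dimensional integrands with $|f''|\le B$. This paper gives a short proof that uses no auxiliary lemmas. A uniform random number is paired with the sample point that shares its first $m$ digits, and the bound follows from one identity. Under the same assumptions the argument gives the smaller bound $B^2b^2/(16n^4)$. An exact calculation for quadratic integrands shows that this is within a factor of 45 of the worst case variance, for all such $b$ and $m$.

Categories and Subject Descriptors: G.1.4 [**Mathematics of Computing**]: Numerical Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Antithetic sampling, Coupling, Quasi-Monte Carlo, Scrambling

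## 1. INTRODUCTION

Our aim is a simple explanation of why affine striped matrix (ASM) scrambling has variance $O(n^{-4})$ for smooth integrands in one dimension. The scramble and the rate are both due to Owen [2003].

The problem is to estimate $I=\int_0^1f(x)\,dx$ by the average $\hat I$ of $f$ over $n$ random points. Independent uniform points give a variance of order $n^{-1}$. Quasi-Monte Carlo points are spread more evenly, and scrambling their base $b$ digits makes them random while keeping that evenness. For smooth $f$, the nested scrambling of Owen [1995] gives variance $O(n^{-3})$ in one dimension [Owen 1997]. Matoušek [1998] proposed cheaper scrambles based on triangular matrices, and ASM scrambling uses a matrix of this kind.

The main theorem of Owen [2003] is its Proposition 3.7, whose binary case is Proposition 3.5 there. Let $b$ be prime, let $n=b^m$ with $m\ge1$, and suppose that $|f''|\le B$ on $[0,1)$. The theorem says that ASM scrambling of the first $n$ radical inverse points has

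$$V(\hat I)\le \frac{B^2b^4}{16n^4}. \tag{1}$$

The proof shows that the scrambled points integrate a piecewise linear interpolant of $f$ exactly. It then applies an interpolation bound from de Boor [1978], a conditional variance formula and an unbiasedness result. We know of no other proof of (1). Owen [2008] quotes the rate and develops local reflections in higher dimensions. Goda [2015a; 2015b] uses Walsh functions to analyze closely related point sets, formed by adding one constant to all the digits of a point.

We compare the sample directly with a uniform random variable, and show that every realization of the scramble satisfies $|\hat I-I|\le Bb/(4n^2)$. This implies (1), with $b^2$ in place of $b^4$.

The ingredients have precedents. The cancellation of linear terms over intervals of length $b/n$ is Owen's observation, and it descends from the local antithetic sampling of Haber [1967]. Comparing a point with a uniform draw from its own stratum is a standard way to bound the error of a stratified rule. Removing a first order term that has conditional mean zero is familiar from Lindeberg [1922] and from quantization [Pagès 1998]. What is added here is their combination, with the stratum and the cancellation taken at two different scales.

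The paper is arranged as follows. Section 2 defines the points and the scrambles. Section 3 treats a linear example, proves the main bound in Section 3.2, and shows that its order is sharp. The proof of the main bound needs only the definitions in Section 2. Section 4 concludes.

## 2. POINTS AND SCRAMBLES

Throughout, $b$ is a prime, $m\ge1$, $n=b^m$ and $\mathbb Z_b=\{0,1,\dots,b-1\}$. The first $n$ radical inverse points in base $b$ are, in some order, the numbers $\sum_{k=1}^m a_kb^{-k}$ for $a=(a_1,\dots,a_m)\in\mathbb Z_b^m$. We put $a_k=0$ for $k>m$. A scramble turns the digits $a_k$ into digits $x_k\in\mathbb Z_b$, and

$$x(a)=\sum_{k=1}^\infty x_kb^{-k},\qquad \hat I=\frac1n\sum_{a\in\mathbb Z_b^m}f(x(a)).$$

The digits of a point always mean the ones used to construct it, so numbers with two expansions cause no ambiguity.

*Definition 2.1.* The *ASM scramble* is

$$x_k=C_k+\sum_{j=1}^k h_ja_j \mod b, \tag{2}$$

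where each $h_j$ is uniform on $\mathbb Z_b\setminus\{0\}$, each $C_k$ is uniform on $\mathbb Z_b$, and all of them are independent.

The next two scrambles appear only in the example of Section 3.1.

*Definition 2.2.* A *nested scramble* has $x_k=\pi_{a_1\dots a_{k-1}}(a_k)$, and a *positional scramble* has $x_k=\pi_k(a_k)$. In both, the $\pi$'s are independent uniform random permutations of $\mathbb Z_b$.

Our smoothness condition is that $f$ is differentiable on $[0,1]$, with

$$|f'(s)-f'(t)|\le B|s-t|,\qquad 0\le s,t\le1. \tag{3}$$

Any $f$ with $|f''|\le B$ on $[0,1)$ satisfies (3) after continuous extension to the endpoint 1. That endpoint is sampled with probability zero, so the extension does not change the variance.

## 3. VARIANCE EFFECTS

### 3.1 Example

The integrand $f(x)=x$ shows that the three scrambles differ only through the digits past position $m$. For $b=2$ the following result is Proposition 3.3 of Owen [2003].

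PROPOSITION 3.1. *Let $b$ be prime, $n=b^m$ with $m\ge1$, and $f(x)=x$. For the first $n$ radical inverse points, $V(\hat I)$ equals $1/(12n^3)$ under nested scrambling, $1/(12n^2)$ under positional scrambling, and $0$ under ASM scrambling.*

**Proof:** Let $\bar x_k$ be the average of the $k$'th digits of the $n$ points, so that $\hat I=\sum_k\bar x_kb^{-k}$. Each scramble permutes the $m$-digit prefixes, so $\bar x_k=(b-1)/2$ for $k\le m$. A uniform digit has variance $(b^2-1)/12$, and

$$\sum_{k>m}b^{-2k}\,\frac{b^2-1}{12}=\frac1{12n^2}.$$

For $k>m$, positional scrambling makes the $\bar x_k=\pi_k(0)$ independent uniform digits. Nested scrambling makes them independent averages of $n$ independent uniform digits, which divides the variance by $n$. Under ASM scrambling $x_k=x_m+C_k-C_m \bmod b$, so $\bar x_k=(b-1)/2$. □

### 3.2 Local antithetic property

Here is the main result.

PROPOSITION 3.2. *Let $b$ be prime, let $n=b^m$ with $m\ge1$, and let $f$ satisfy* (3). *For every realization of the ASM scramble of the first $n$ radical inverse points,*

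$$|\hat I-I|\le\frac{Bb}{4n^2}.$$

*Consequently*

$$V(\hat I)\le E\big((\hat I-I)^2\big)\le\frac{B^2b^2}{16n^4},$$

*and in particular* (1) *holds.*

**Proof:** Fix the $h_j$ and $C_k$. Let $U=\sum_kU_kb^{-k}$ have independent uniform digits, so that $U$ is uniform on $[0,1]$, and write $E_U$ for expectation over $U$.

The system (2) is triangular with nonzero diagonal, so $a\mapsto(x_1,\dots,x_m)$ is a bijection of $\mathbb Z_b^m$. Let $X$ be the sample point whose first $m$ digits are those of $U$. Then $X$ is a uniform choice among the $n$ sample points, and by (2) its digits are

$$X_k=U_k\quad(k\le m),\qquad X_k=U_m+C_k-C_m \bmod b\quad(k>m). \tag{4}$$

Let $c$ be the center of the interval of length $b/n$ determined by $U_1,\dots,U_{m-1}$. For $k>m$, each of $X_k$ and $U_k$ is uniform on $\mathbb Z_b$ and independent of $c$. Hence $E_U(X-U\mid c)=0$, and

$$\hat I-I=E_U\big[f(X)-f(U)-f'(c)(X-U)\big]=E_U\int_U^X\big(f'(s)-f'(c)\big)\,ds. \tag{5}$$

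Both $X$ and $U$ are within $b/(2n)$ of $c$, so the integrand is at most $Bb/(2n)$ in absolute value. Given $U_1,\dots,U_m$, the variable $U$ is uniform on an interval of length $1/n$ that contains $X$, so $E_U|X-U|\le1/(2n)$. The product of these two bounds is $Bb/(4n^2)$. □

### 3.3 Worst case comparison

Owen [2003] reports numerical evidence, from $f(x)=x^2$ in base 2, that the rate $n^{-4}$ cannot be improved. The variables $X$ and $c$ give this variance exactly.

PROPOSITION 3.3. *Let $b$ be prime, $n=b^m$ with $m\ge1$, and $f(x)=Bx^2/2$ with $B>0$. Under ASM scrambling of the first $n$ radical inverse points,*

$$V(\hat I)=\frac{B^2b^4(b^2+11)}{720\,(b^4-1)\,n^4}>\frac{B^2b^2}{720\,n^4}.$$

**Proof:** Put $\phi(r)=(r\bmod b)-(b-1)/2$. By (4),

$$X-c=\sum_{k\ge m}b^{-k}\phi(U_m+C_k-C_m).$$

For a fixed scramble this has mean zero and is independent of $c$. Therefore

$$\hat I=\frac B2\Big(E_U(c^2)+E_U\big((X-c)^2\big)\Big),$$

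and the first term does not depend on the scramble.

For $d\in\mathbb Z_b$ let $R(d)=b^{-1}\sum_{r\in\mathbb Z_b}\phi(r)\phi(r+d)$. The difference $\phi(r+d)-\phi(r)$ equals $d$ for $b-d$ values of $r$, and equals $d-b$ for the other $d$ values. Averaging its square gives $2R(0)-2R(d)=d(b-d)$. Expanding $(X-c)^2$ now yields

$$\hat I=\text{constant}-\frac B2\sum_{m\le k<\ell}b^{-k-\ell}D_{k\ell}(b-D_{k\ell}),\qquad D_{k\ell}=C_\ell-C_k \bmod b.$$

The $D_{k\ell}$ are uniform on $\mathbb Z_b$. They are pairwise independent, because of two distinct index pairs each contains an index that the other lacks. So the variances of the terms add. For $D$ uniform on $\mathbb Z_b$, the first two moments of $D(b-D)$ are $(b^2-1)/6$ and $(b^4-1)/30$, and its variance is $(b^2-1)(b^2+11)/180$. Finally

$$\sum_{m\le k<\ell}b^{-2k-2\ell}=\frac{b^4}{(b^2-1)(b^4-1)\,n^4}.$$

Multiplying the last two quantities by $B^2/4$ gives the result. □

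The supremum of $V(\hat I)$ over integrands satisfying (3) therefore lies between $1/720$ and $1/16$ times $B^2b^2/n^4$.

### 3.4 Discussion

The original proof and this one rest on the same cancellation, expressed here as $E_U(X-U\mid c)=0$. The coupling shortens both the route to that fact and the route from it.

On the combinatorial side, the original proof counts rows in two infinite arrays of digits, discards an exceptional event, and sums a series to locate the mean of the points in each interval. Here no mean has to be computed. It is enough to see from (4) that corresponding digits of $X$ and $U$ have the same conditional distribution.

On the analytic side, identity (5) replaces the interpolant and de Boor's error bound. No conditional variance formula or unbiasedness result is needed, since a variance never exceeds the mean square about a constant.

The improved constant has the same source. An interpolation bound on intervals of length $b/n$ contains that length twice. In (5) it enters once, through the change in $f'$. The other factor is the distance from $U$ to $X$, which is only of order $1/n$.

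## 4. CONCLUSIONS

In one dimension, for $n=b^m$ points and an integrand with Lipschitz derivative, the ASM variance bound follows from two facts. The first $m$ scrambled digits are equidistributed, and each later digit is a cyclic shift of the $m$'th. Pairing the sample with a uniform variable turns these facts into an error bound for every realization, and the resulting variance bound has the correct order in both $n$ and $b$.

We have not determined the best constant between $1/720$ and $1/16$. The argument also leaves open the behavior of ASM scrambling in two or more dimensions.
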